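# ABOUT THE CONSTRAINED FEASIBLE SET AND THE FIRST BEST WITH STOCK MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the allocations available to a planner who chooses portfolios and intermediate stock prices in a one-commodity economy on a finite event tree. For every tree, any numbers of consumers and firms, and every fixed production plan, a backward recursion gives the codimension δ of the constrained feasible set. A second recursion treats arbitrage-free prices, for generic dividends. With I consumers and fixed production, δ ≤ I − 1 is necessary and sufficient for the existence of smooth preferences under which some first best allocation is constrained feasible on an open set of endowments. When δ = 0 and the budget system has as many unknowns as equations, its generic number of complex solutions is a product of Kostka numbers. All these solutions can be real, with positive dividends and shares.

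**Key words:** *incomplete markets, constrained feasibility, first best, spanning, Schubert calculus*

**Mathematics Subject Classification:** 91B50, 14N15, 14P10

## 1 Introduction

The mathematical object of this paper is the polynomial map that sends portfolios and stock prices to the net trades they finance. We have three aims: (1) to compute the dimension of its image, (2) to decide when the image contains first best allocations in a robust way, and (3) to count the price systems that finance a given allocation.

The economic problem comes from Bonnisseau–Lachiri [3, 4], who extend to several periods the constrained optimality of Diamond [6] and Drèze [7]. Unlike the related definition of Magill–Quinzii [15], their definition of feasibility does not involve preferences. An allocation is constrained feasible as soon as *some* stock prices finance it, so prices become instruments of the planner. The three-period example of [4] has a first best allocation that is constrained feasible, which its authors regard as exceptional. This leads us to ask how many missing markets the choice of prices can replace.

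The benchmark is the spanning theorem of Kreps [14]. If nodes have b successors, then J ≥ b long-lived securities are necessary, and generically sufficient, for complete markets. Fewer securities suffice for special preferences or endowments (see Hara [11]). Angeletos [1] uses changes in bond prices to replicate contingent debt when there are enough maturities. With incomplete markets, Geanakoplos–Magill–Quinzii–Drèze [10] and Herings–Polemarchakis [12] obtain Pareto improvements near an equilibrium, through induced or regulated price changes. We know of no earlier computation of the dimension of the set that a price-setting planner can reach, or of the number of financing prices.

For aim (1), Theorem 3.2 gives the exact codimension δ. Suppose for instance that the final dividends following each node of the last trading date form an invertible J × J matrix. If all earlier nodes have b successors, the feasible set has nonempty interior if and only if

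$$\frac1J\le \frac1b+\frac1{I-1}. \tag{1.1}$$

Kreps's condition is the limit of (1.1) as the number I of consumers grows. If instead nodes have J successors during the last h periods, and $1+J+\dots+J^h\ge I$, the interior is nonempty however incomplete the earlier markets are.

For aim (2), Theorem 4.1 shows that, with fixed production and smooth preferences, the threshold for robust feasibility of some first best allocation is δ ≤ I − 1. Above it, feasibility fails for almost all endowments. At or below it, feasibility holds on an open set for suitable Cobb–Douglas preferences. These results concern feasibility, and do not say that the allocations are equilibria.

For aim (3), Theorem 4.3 treats the case where δ = 0 and there are as many unknowns as equations. The generic number of complex solutions is then a product, over the nodes, of numbers of Young tableaux. On an open set of data, all of them are real and involve no short sales.

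Our method is to view the portfolios at a node as a point of a Grassmannian. Grassmannians entered the theory of incomplete markets with Duffie–Shafer [8], where they represent marketed subspaces. The count at one node is a classical Schubert problem, of the kind met in pole placement (Brockett–Byrnes [5]), and the reality of its solutions is due to Sottile [17]. Our contribution is the reduction to this geometry and the passage from one node to a whole tree.

Section 2 contains the geometric tools. Section 3 describes the model and states the dimension formulas. Section 4 deals with first best allocations and financing prices. The proofs of Theorems 3.2 and 4.3 are in Section 5.

## 2 Subspaces on a Tree

We write $x^+=\max\{x,0\}$ for a real number $x$. *Generic* means outside a proper algebraic subset. The *corank* of a linear map is the codimension of its image. We use the fact that the dimension of the image of a smooth semi-algebraic map is the maximal rank of its differential (see [2], Chapters 2 and 9).

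A family of vectors of a space $L$ is *in general position* if every subfamily of at most $\dim L$ vectors is independent.

**Lemma 2.1.** *Let $u_0,\dots,u_b$ be in general position in $L$, and let $E_0,\dots,E_b$ be subspaces of a space $W$. For generic $h_1,\dots,h_b\in GL(W)$, the map*

$$E_0\oplus h_1E_1\oplus\dots\oplus h_bE_b\to L\otimes W,\qquad (\lambda_l)\mapsto\sum_l u_l\otimes\lambda_l,$$

*has a kernel of dimension $(\sum_l\dim E_l-\dim L\dim W)^+$. If $E_0=0$, the vector $u_0$ may be omitted.*

*Proof.* It suffices to find one choice for which the rank is maximal. We use the wrap-around rule of scheduling [16]. Take a basis $(f_i)$ of $W$ that begins with a basis of $E_0$. Run through it cyclically, giving the first $\dim E_0$ vectors to the index 0, the next $\dim E_1$ to the index 1, and so on. No index receives a vector twice. Let $h_l$ send $E_l$ onto the span of the vectors given to $l$.

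If $f_i$ is given to $\nu_i$ indices, the rank is $\sum_i\min\{\nu_i,\dim L\}$. The $\nu_i$ differ by at most one, so they are all at most $\dim L$ or all at least $\dim L$. The map is therefore injective or onto. □

Let $D$ be a finite tree with root $\xi_0$, and $D^+=D\setminus\{\xi_0\}$. We denote by $\xi^-$ the predecessor of a node $\xi$ and by $\xi^+$ its set of immediate successors. We write $\zeta\succeq\xi$ if $\zeta$ is $\xi$ or a descendant of $\xi$. Fix $V=\mathbb R^m$ and $d:D\to\{0,\dots,m\}$.

**Definition 2.2.** A *configuration* consists of subspaces $L(\xi)\subset V$ of dimension $d(\xi)$, for $\xi\in D$, and of vectors $u(\eta)\in L(\eta^-)$ and $v(\eta)\in L(\eta)$, for $\eta\in D^+$. The vectors *attached* to $\xi$ are the $u(\eta)$, $\eta\in\xi^+$, together with $v(\xi)$ if $\xi\ne\xi_0$. The configuration is *nondegenerate* if:

(a) $\dim(L(\eta)+L(\eta^-))=\min\{m,d(\eta)+d(\eta^-)\}$ for all $\eta\in D^+$;

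(b) the vectors attached to each $\xi$ are in general position in $L(\xi)$.

Configurations form a manifold, in which the nondegenerate ones are open and dense. Let $\Psi$ send a configuration to $(u(\eta)-v(\eta))_{\eta}\in V^{D^+}$. Put

$$k(\xi)=d(\xi)(m-d(\xi)),\qquad c(\eta)=(m-d(\eta)-d(\eta^-))^+,\qquad c(\xi_0)=0.$$

Starting from the leaves, define

$$S(\xi)=\sum_{\eta\in\xi^+}s(\eta),\qquad s(\xi)=\min\{c(\xi),(S(\xi)+c(\xi)-k(\xi))^+\}, \tag{2.1}$$

and let $\delta_d=\sum_{\xi\in D}(S(\xi)-k(\xi))^+$.

**Theorem 2.3.** (a) *The corank of $D\Psi$ is at least $\delta_d$ everywhere, and equals $\delta_d$ on a dense set.*

(b) *Consider a nondegenerate configuration, and a subspace $R$ complementary to every nonzero $L(\xi)$. There is a configuration of corank $\delta_d$ in which $R$ keeps this property and all the vectors $u(\eta),v(\eta)$ are unchanged modulo $R$.*

*Proof.* As in the usual applications of Terracini's lemma, we compute the annihilator of the image of $D\Psi$. Every tangent vector is obtained by varying $u(\eta),v(\eta)$ inside their subspaces, and by moving each $L(\xi)$, with its attached vectors, along an arbitrary endomorphism of $V$. Put $H(\eta)=(L(\eta)+L(\eta^-))^\perp\subset V^*$, $H(\xi_0)=0$ and $v(\xi_0)=0$. The annihilator is then the space of families $\lambda$ such that, at every node $\zeta$,

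$$\lambda(\zeta)\in H(\zeta),\qquad \sum_{\eta\in\zeta^+}u(\eta)\otimes\lambda(\eta)=v(\zeta)\otimes\lambda(\zeta). \tag{2.2}$$

Let $\Lambda(\xi)$ be the space of families $(\lambda(\zeta))_{\zeta\succeq\xi}$ satisfying (2.2) at all $\zeta\succeq\xi$. Let $E(\xi)$ be the image of the projection $\lambda\mapsto\lambda(\xi)$ on $\Lambda(\xi)$, and $\rho(\xi)$ the dimension of its kernel. The corank of $D\Psi$ is $\rho(\xi_0)$. Consider the maps

$$\alpha:\bigoplus_{\eta\in\xi^+}E(\eta)\to L(\xi)\otimes L(\xi)^\perp,\qquad \beta:H(\xi)\oplus\bigoplus_{\eta\in\xi^+}E(\eta)\to L(\xi)\otimes L(\xi)^\perp,$$

given by $\sum u(\eta)\otimes\lambda(\eta)$ and $\sum u(\eta)\otimes\lambda(\eta)-v(\xi)\otimes\lambda(\xi)$. The subtrees issued from the successors of $\xi$ are disjoint, so

$$\rho(\xi)=\sum_{\eta\in\xi^+}\rho(\eta)+\dim\ker\alpha,\qquad \dim E(\xi)=\dim\ker\beta-\dim\ker\alpha. \tag{2.3}$$

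Start from a nondegenerate configuration, so that $\dim H(\xi)=c(\xi)$. We treat each node after its descendants, and modify the configuration so as to obtain

$$\dim E(\xi)=s(\xi),\qquad \rho(\xi)=\sum_{\zeta\succeq\xi}(S(\zeta)-k(\zeta))^+. \tag{2.4}$$

To treat $\xi$, fix a complement $R(\xi)$ of $L(\xi)$. For each $\eta\in\xi^+$, take $g_\eta\in GL(V)$ that is the identity on $L(\xi)$ and preserves $R(\xi)$. Apply it to all the $L(\zeta)$ with $\zeta\succeq\eta$, and to their attached vectors.

Since $g_\eta$ fixes $L(\xi)$, all the data defining $\Lambda(\zeta)$, for $\zeta\succeq\eta$, are transformed by the same automorphism. The data of the other nodes already treated do not move. Hence nondegeneracy and the instances of (2.4) already obtained are preserved.

The subspace $E(\eta)\subset L(\xi)^\perp$ is replaced by its image under $\lambda\mapsto\lambda\circ g_\eta^{-1}$, which is an arbitrary automorphism of $L(\xi)^\perp$. By Lemma 2.1, generic $g_\eta$ give

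$$\dim\ker\alpha=(S(\xi)-k(\xi))^+,\qquad \dim\ker\beta=(S(\xi)+c(\xi)-k(\xi))^+.$$

If $d(\xi)=0$, this holds without any modification. The difference of the two dimensions is $s(\xi)$, so (2.3) gives (2.4) at $\xi$. After treating the root, the corank is $\delta_d$.

The $g_\eta$ can be taken arbitrarily close to the identity, so corank $\delta_d$ occurs on a dense set. A smaller corank would persist on an open set, which is impossible. This proves (a). For (b), take $R(\xi)=R$ whenever $d(\xi)>0$. Each $g_\eta$ then preserves $R$ and induces the identity on $V/R$. □

We close the section with the known facts used for counting. A solution of a square system is *regular* if the Jacobian is invertible there. Let $m=n+J$ with $n,J\ge1$. On the Grassmannian of $J$-planes of $\mathbb C^m$, let $\sigma_s$, $0\le s\le n$, be the class of the planes that meet nontrivially a given subspace of dimension $n+1-s$.

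For integers $s_1,\dots,s_l\in[0,n]$ with sum $nJ$, the *Kostka number* $K(s_1,\dots,s_l)$ counts the arrays with $J$ rows and $n$ columns in which $i$ appears $s_i$ times, rows increase weakly and columns increase strictly.

**Proposition 2.4.** (a) *Let $h$ be the hyperplane class on the bundle of lines of a vector bundle of rank $f$. Then $h^{f-1+j}$ pushes forward to the $j$th Segre class. Total Segre classes multiply under direct sums, and that of the tautological bundle of the Grassmannian is $\sum_s\sigma_s$.*

(b) $\int\sigma_{s_1}\cdots\sigma_{s_l}=K(s_1,\dots,s_l)$.

(c) *Let a smooth irreducible complex projective variety $X$ map to a product of projective spaces. Take generic linear subspaces of the factors, with codimensions $c_i$ adding up to $\dim X$. The inverse image of their product consists of $\int_X\prod h_i^{c_i}$ regular points, where the $h_i$ are the hyperplane classes.*

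(d) *There is a nonempty open set of real subspaces $F_1,\dots,F_l$, with $\dim F_i=n+1-s_i$, for which the following holds. On the variety of $J$-planes $L$ equipped with lines $\ell_1,\dots,\ell_l\subset L$, the system $\ell_i\subset F_i$ $(1\le i\le l)$ has exactly $K(s_1,\dots,s_l)$ solutions. They are real and regular, and their planes are distinct.*

*Proof.* For (a) and for Pieri's formula, which gives (b), see [9], Chapters 3 and 14. Assertion (c) follows from Kleiman's theorem [13].

By Theorem 1 of Sottile [17], there are real $F_i$ for which the conditions $L\cap F_i\ne0$ meet transversally, in real points only. (Indices with $s_i=0$ impose no condition.) This persists under small real perturbations, so we may take the $F_i$ generic. By (a)–(c), the system in (d) then has $K(s_1,\dots,s_l)$ solutions, all regular. Each of the $K(s_1,\dots,s_l)$ real planes gives a real solution, so these are all the solutions. □

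## 3 Constrained Feasible Allocations

We use the model of [4]. The event tree $D$ has dates $0,\dots,T$, with $T\ge2$, and all terminal nodes have date $T$. We denote by $D_t$ the nodes of date $t$, by $D_-$ the nonterminal nodes, and by $D^\circ=D^+\cap D_-$ the intermediate ones. Put $b(\xi)=|\xi^+|$.

There is one commodity at each node. There are $I\ge2$ consumers, with endowments $e^i$, and $J\ge1$ firms. We set $n=I-1$. A production plan gives a vector of dividends $y(\xi)\in\mathbb R^J$ at each node.

The shares of the first $n$ consumers at $\xi\in D_-$ form an $n\times J$ matrix $a(\xi)$, and consumer $I$ holds the remainder. In the absence of short sales, $a(\xi)$ lies in the polytope $A$ of nonnegative matrices with column sums at most 1. Stock prices are vectors $q(\xi)\in\mathbb R^J$, $\xi\in D^\circ$, with $q=0$ on $D_T$. The net trades financed by $(a,q)$ are

$$\Phi_y(a,q)(\xi)=a(\xi^-)\,(y(\xi)+q(\xi))-a(\xi)\,q(\xi),\qquad \xi\in D^+, \tag{3.1}$$

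where the last term is absent at terminal nodes. Prices are *arbitrage-free* if there are numbers $\pi(\eta)>0$ with

$$q(\xi)=\sum_{\eta\in\xi^+}\pi(\eta)(y(\eta)+q(\eta)),\qquad \xi\in D^\circ. \tag{3.2}$$

**Definition 3.1.** The set $Z(y)\subset(\mathbb R^n)^{D^+}$ consists of the $\Phi_y(a,q)$ with $a\in A^{D_-}$ and $q$ arbitrary. Its subset $Z^*(y)$ is obtained by requiring $q$ to be arbitrage-free.

Consider an allocation $x$ with $\sum_i(x^i-e^i)=\sum_jy^j$. It is constrained feasible for some portfolios, in the sense of Definition 3.1 of [4], if and only if the restriction of $(x^i-e^i)_{i\le n}$ to $D^+$ lies in $Z(y)$. Indeed, the budget equations of consumer $I$ follow by summation. Both $Z(y)$ and $Z^*(y)$ are semi-algebraic, so codimension zero means nonempty interior.

For $\xi\in D_{T-1}$, let $r(\xi)$ be the rank of $(y(\eta))_{\eta\in\xi^+}$. Put $c=(n-J)^+$, and define backwards in time

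$$S(\xi)=\begin{cases}n\,r(\xi)&\text{at date }T-1,\\ \sum_{\eta\in\xi^+}s(\eta)&\text{at earlier dates,}\end{cases}\qquad s(\xi)=\min\{c,(S(\xi)+c-nJ)^+\}\quad(\xi\in D^\circ). \tag{3.3}$$

**Theorem 3.2.** (a) *For every $y$, the minimal corank of $D\Phi_y$ and the codimension of $Z(y)$ are both equal to*

$$\delta(y)=n\sum_{\xi\in D_{T-1}}(b(\xi)-r(\xi))+\sum_{t=0}^{T-2}\ \sum_{\xi\in D_t}(S(\xi)-nJ)^+. \tag{3.4}$$

*Allowing short sales does not change this codimension.*

(b) *Let $\delta^*$ be the number $\delta_d$ of Section 2 for $m=n+J$ and $d(\xi)=\min\{J,b(\xi)\}$. For generic $y$, the codimension of $Z^*(y)$ is $\delta^*$.*

The proof is in Section 5. The recursion has a simple reading. The future imposes $S(\xi)$ conditions on the $nJ$ shares held at $\xi$. Any excess becomes a restriction on the allocation, and $s(\xi)$ conditions are passed back to the shares held at $\xi^-$.

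**Corollary 3.3.** *Assume that $r(\xi)=J$ for all $\xi\in D_{T-1}$.*

(a) *If all nodes of dates $0,\dots,T-2$ have $b$ successors, then*

$$\delta(y)=n\sum_{\xi\in D_{T-1}}(b(\xi)-J)+\big(b(n-J)-nJ\big)^+(1+b+\dots+b^{T-2}).$$

*The second term vanishes if and only if (1.1) holds.*

(b) *If all nodes of dates $T-h,\dots,T-1$ have $J$ successors, where $1\le h\le T$ and $1+J+\dots+J^h\ge I$, then $\delta(y)=0$.*

*Proof.* (a) We have $s=c$ at date $T-1$, and $s\le c$ on $D^\circ$. If $bc\le nJ$, the second sum in (3.4) vanishes. If $bc>nJ$, induction gives $s=c=n-J$ on $D^\circ$, and each of its terms equals $bc-nJ$. Finally, $b(n-J)\le nJ$ is (1.1).

(b) The first sum in (3.4) is zero. If $n\le J$, then $s=0$ on $D^\circ$ and we are done. Otherwise put $N_l=1+J+\dots+J^l$. Since $N_{l+1}=1+JN_l$, induction on $l\le h$ shows that at date $T-l$ we have $S\le nJ$ and, except at the root, $s=(I-N_l)^+$. As $N_h\ge I$, we get $S=0$ at all dates before $T-h$. □

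**Remark 3.4.** If $b(\xi)\ge J$ on $D_-$, then $\delta^*=\delta(y)$ for generic $y$. Forbidding arbitrage then costs no dimension. On other trees it may. Take $I=3$, $J=2$, $T=2$, and a root with $b$ successors, each of which has one successor. Then $\delta(y)=0$ for generic $y$, whereas $\delta^*=(b-4)^+$.

## 4 First Best Allocations and Financing Prices

We shall use a symmetry of (3.1). For an $n\times J$ matrix $\bar a$, the same at every node, and $g\in GL(n)$,

$$\Phi_y(\bar a+ga,q)=\bar ay+g\,\Phi_y(a,q). \tag{4.1}$$

Hence the image of $D\Phi_y$ at $(\bar a+ga,q)$ is obtained by applying $g$ to its image at $(a,q)$.

Fix the production plan $y$ and a total endowment $\omega\gg0$ such that $\Omega=\omega+\sum_jy^j\gg0$. Endowments range over the $e\gg0$ with $\sum_ie^i=\omega$. Preferences are *smooth* if they are given by $C^2$ utilities $U^i$ on $\mathbb R^D_{++}$ with strictly positive gradients and negative definite Hessians.

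Let $P$ be the set of first best allocations of $\Omega$. They are characterized by $\theta^i\nabla U^i(x^i)=\nabla U^I(x^I)$, $i\le n$, for some $\theta\gg0$. By strict concavity and the implicit function theorem, $P$ is parametrized by a $C^1$ map $\theta\mapsto x(\theta)$ on an open subset of $\mathbb R^n_{++}$. Let $P(e)$ be the set of elements of $P$ that are constrained feasible for $e$. These are in particular constrained Pareto optimal.

**Theorem 4.1.** *Assume that preferences are smooth.*

(a) *Let $\delta(y)=0$ and $\bar x\in P$. Suppose that there are constant, strictly positive shares $(\bar a^i)_{i\le I}$, adding up to one for each firm, such that $\bar x^i(\xi)>\bar a^i\cdot y(\xi)$ for all $i$ and all $\xi\in D^+$. Then, for $e$ in a nonempty open set, $P(e)$ contains a neighborhood of $\bar x$ in $P$.*

(b) *If $\delta(y)\ge1$, then for almost every $e$ the set of $\theta$ with $x(\theta)\in P(e)$ has measure zero.*

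(c) *If $\delta(y)\ge I$, then $P(e)$ is empty for almost every $e$.*

(d) *If $\delta(y)\le I-1$, there are Cobb–Douglas preferences for which $P(e)$ is nonempty on a nonempty open set of endowments.*

*For generic $y$, the same assertions hold for arbitrage-free prices, with $\delta^*$ in place of $\delta(y)$.*

*Proof.* (a) Take $(a,q)$ at which $D\Phi_y$ is onto. For small $\varepsilon>0$, the shares $\bar a+\varepsilon a$ are interior to $A^{D_-}$. By (4.1), $z=\bar ay+\varepsilon\Phi_y(a,q)$ is then interior to $Z(y)$. On $D^+$, put $e^i=\bar x^i-z^i$ for $i\le n$ and $e^I=\omega-\sum_{i\le n}e^i$. Divide $\omega(\xi_0)$ equally. As $\varepsilon\to0$, each $e^i$, $i\le I$, tends on $D^+$ to $\bar x^i-\bar a^i\cdot y\gg0$. So $e\gg0$ for small $\varepsilon$. Since $z$ is interior, feasibility persists under small changes of $e$ and $\bar x$.

(b) For each $\theta$, the set of $e$ with $x(\theta)\in P(e)$ has measure zero. Apply Fubini's theorem.

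(c) The set $Z(y)$ is a finite union of manifolds of dimension at most $n|D^+|-I$. Thus the vectors $(x^i(\theta)-z^i)_{i\le n}$, restricted to $D^+$, with $z\in Z(y)$, lie in finitely many $C^1$ images of manifolds of dimension less than $n|D^+|$.

(d) Take $(a,q)$ at which the image $W\subset\mathbb R^n\otimes\mathbb R^{D^+}$ of $D\Phi_y$ has codimension at most $n$. Decomposable tensors span the whole space, so there are $n$ tensors $f_i\otimes\mu_i$ which, together with $W$, span it. This property is then generic in $(f_i,\mu_i)$. We may therefore assume that $(f_i)$ is a basis and that $\mu_i\gg0$. Let $g$ send $(f_i)$ to the canonical basis $(\mathbf e_i)$. Then $gW$ and the $\mathbf e_i\otimes\mu_i$ span the whole space.

Extend $\mu_i$ by $\mu_i(\xi_0)=1$, put $\mu_I=\Omega$, and let $U^i(x^i)=\sum_\xi\mu_i(\xi)\log x^i(\xi)$. Then

$$x^i(\theta)(\xi)=\frac{\theta^i\mu_i(\xi)\,\Omega(\xi)}{\Omega(\xi)+\sum_{l\le n}\theta^l\mu_l(\xi)},\qquad i\le n.$$

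At $\theta=0$, the partial derivatives of this map, restricted to $D^+$, are the $\mathbf e_i\otimes\mu_i$. Fix $\theta\gg0$ so small that the partial derivatives and $gW$ still span, and that $\sum_{i\le n}x^i(\theta)\ll\omega$.

Now choose $\bar a\in\operatorname{int}A$ close to 0, and then $\varepsilon>0$ small. The shares $a'=\bar a+\varepsilon ga$ are interior, and $\Phi_y(a',q)$ is close to 0. Hence the endowments defined on $D^+$ by $(e^i)_{i\le n}=(x^i(\theta))_{i\le n}-\Phi_y(a',q)$ are strictly positive, as is $e^I$. By (4.1), this formula is a submersion in $(\theta,a',q)$ at the chosen point, so its image contains an open set. Endowments at $\xi_0$ play no role.

For arbitrage-free prices, parametrize $q$ by $\pi\gg0$ through (3.2). Section 5.1 shows that, for generic $y$, the minimal corank with respect to $(a,\pi)$ is $\delta^*$. Since (4.1) leaves $q$ unchanged, the four arguments apply as they stand. □

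**Remark 4.2.** In the three-period example of [4], we have $I=2$, $J=1$ and $b(\xi)=r(\xi)=1$ at date 1. Hence $\delta(y)=0$. With $a(0)=1$, the equations on the first branch are $z(3)=a(1)$ and $z(1)=1+q(1)(1-a(1))$, and the second branch is similar. Since $a(1)=a(2)=1/2$ there, the first best allocation of that example remains constrained feasible for all nearby distributions of the endowments.

We turn to the number of solutions of $\Phi_y(a,q)=z$. From now on $\delta$, $S$ and $s$ refer to generic dividends, that is, to $r(\xi)=\min\{J,b(\xi)\}$. If $\delta>0$, there is no solution for generic $(y,z)$. If $\delta=0$ and there are more unknowns than equations, a generic solution set is empty or a manifold of positive dimension. The remaining case is

$$\delta=0,\qquad nJ\,|D_-|+J\,|D^\circ|=n\,|D^+|. \tag{4.2}$$

In this case, put $s(\eta)=n$ on $D_T$ and $\tau(\xi)=nJ-S(\xi)$ on $D_-$, and let

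$$\kappa=\prod_{\xi\in D_-}K\big(\tau(\xi),(s(\eta))_{\eta\in\xi^+}\big).$$

**Theorem 4.3.** *Assume (4.2).*

(a) *For generic $(y,z)$, the system $\Phi_y(a,q)=z$ has exactly $\kappa$ complex solutions, with pairwise distinct $q$. Hence at most $\kappa$ price systems finance $z$. If short sales are allowed, their number has the parity of $\kappa$.*

(b) *On a nonempty open set of $(y,z)$ with $y\gg0$, all $\kappa$ solutions are real, and the shares of all consumers are strictly positive.*

(c) *If $T=2$, this open set can be chosen so that all $\kappa$ price systems are strictly positive and arbitrage-free.*

The proof is in Section 5. We do not know whether (c) extends to all trees with $T\ge3$.

We conclude with examples. If $J=1$, then $\kappa=1$. If $I=5$, $J=3$ and $T=2$, with twelve nodes at date 1 and three successors for each, then $\kappa=462$.

Now take four consumers and two firms. Let every node have six successors, except those of date $T-1$, which have two. Then $s=1$ on $D^\circ$, $\tau=0$, and (4.2) holds. There are five standard tableaux with two rows and three columns, so

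$$\kappa=5^{\,1+6+\dots+6^{T-2}}.$$

This number is odd. Thus, for generic dividends and with short sales, *almost every physically feasible allocation is constrained feasible*. Yet markets are incomplete at all prices: for $T=2$, the marketed subspace has dimension at most 14 in $\mathbb R^{18}$.

## 5 Proofs

Throughout, $m=n+J$, $V=\mathbb R^J\times\mathbb R^n$ and $R=\{0\}\times\mathbb R^n$. To $(y,a,q)$ we associate $p=y+q$ and

$$u(\eta)=\big(p(\eta),a(\eta^-)p(\eta)\big),\qquad v(\eta)=\big(q(\eta),a(\eta)q(\eta)\big), \tag{5.1}$$

with $v=0$ on $D_T$. These vectors lie in the graphs of $a(\eta^-)$ and $a(\eta)$ respectively, and $u-v=(y,\Phi_y(a,q))$.

### 5.1 Proof of Theorem 3.2

• *Assertion (a).* The map $\Phi_y$ is polynomial, so it has maximal rank on a dense set. Since $A$ has nonempty interior, it suffices to compute the minimal corank.

For each $\xi\in D_{T-1}$, keep $r(\xi)$ successors with independent dividends and delete the others. At a terminal node, $\Phi_y(a,q)(\eta)=a(\eta^-)y(\eta)$. So the deleted components of $\Phi_y$ are fixed linear combinations of the retained ones. The deletion therefore preserves the rank, and lowers the corank by the first sum in (3.4).

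On the remaining tree, let $d=J$ on $D_-$ and $d=0$ at date $T$. The configurations in which each $L(\xi)$, $\xi\in D_-$, is complementary to $R$ form an open set. On this set $L(\xi)$ is the graph of a matrix $a(\xi)$, and (5.1) provides coordinates $(y',a,q)$ in which $\Psi=(y',\Phi_{y'}(a,q))$. Thus $D\Psi$ at $(y,a,q)$ has the same corank as $D\Phi_y$ at $(a,q)$.

For the given $y$ and generic $(a,q)$, the configuration is nondegenerate. Indeed, the sum of two graphs has dimension $J+\operatorname{rank}(a(\eta)-a(\eta^-))$. At a node of date at most $T-2$, the attached vectors vary freely with $q$. At a node $\xi$ of date $T-1$, they correspond to independent dividends and one free vector $q(\xi)$.

Theorem 2.3(b) gives a point with the same $y$ and corank $\delta_d$. By Theorem 2.3(a), no smaller corank occurs. Finally, (2.1) gives $s=n$ at date $T$ and then reduces to (3.3). Nodes of dates $T-1$ and $T$ contribute nothing to $\delta_d$, since $r\le J$. So $\delta_d$ is the second sum in (3.4).

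• *Assertion (b).* We return to the full tree, with $d=\min\{J,b\}$. For arbitrary real $\pi$, equations (3.2) define a polynomial function $q(y,\pi)$. Put

$$\Theta(y,\pi,a)=\big(y,\Phi_y(a,q(y,\pi))\big).$$

By (3.2) and (5.1), $v(\xi)=\sum_{\eta\in\xi^+}\pi(\eta)u(\eta)$ on $D^\circ$. The vectors attached to any node $\xi$ therefore span a space of dimension at most $d(\xi)$, which we may enlarge to a subspace $L(\xi)$ of dimension $d(\xi)$. So the image of $\Theta$ is contained in that of $\Psi$.

Conversely, let $O$ be the dense open set of configurations in which each $L(\xi)$ is spanned by the $u(\eta)$, $\eta\in\xi^+$, and meets $R$ only at 0. On $O$, each $L(\xi)$ lies in the graph of some matrix $a(\xi)$, and $v(\xi)$ is a linear combination of the $u(\eta)$. So $\Psi(O)$ is contained in the image of $\Theta$.

By Theorem 2.3(a), the image of $\Theta$ has codimension $\delta^*$, which is thus the minimal corank of $D\Theta$. The first component of $\Theta$ is $y$, so this corank equals that of the derivative of the second component with respect to $(\pi,a)$. Choose a nonzero minor of maximal size of this derivative. For generic $y$, it is a nonzero polynomial in $(\pi,a)$. It is then nonzero at some point with $\pi\gg0$ and $a$ interior to $A^{D_-}$. □

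### 5.2 Proof of Theorem 4.3

Steps 1–4 prove (a), Steps 5 and 6 prove (b), and Step 7 proves (c).

STEP 1: *Consequences of (4.2).* Since $\delta=0$, we have $b=r\le J$ at date $T-1$. Hence $S(\xi)=\sum_{\eta\in\xi^+}s(\eta)\le nJ$ on $D_-$, and $\tau\ge0$. On $D^\circ$, we have $s=(c-\tau)^+\ge n-J-\tau$. Moreover,

$$\tau(\xi_0)+\sum_{\xi\in D^\circ}\big(s(\xi)+\tau(\xi)-(n-J)\big)=nJ|D_-|+J|D^\circ|-n|D^+|=0.$$

All the terms on the left are nonnegative. Therefore

$$\tau(\xi_0)=0,\qquad s(\xi)+\tau(\xi)=n-J\quad(\xi\in D^\circ). \tag{5.2}$$

STEP 2: *An intersection number.* Let $V_\xi$ be a copy of $\mathbb C^m$ for $\xi\in D_-$, and put $V_\xi=L_\xi=0$ on $D_T$. Let $X$ be the variety of families of $J$-planes $L_\xi\subset V_\xi$, $\xi\in D_-$, and of lines $\ell_\eta\subset L_{\eta^-}\oplus L_\eta$, $\eta\in D^+$. It is a fibre product of projective bundles over a product of Grassmannians. By (4.2),

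$$\dim X=nJ|D_-|+(2J-1)|D^\circ|+(J-1)|D_T|=(m-1)|D^+|.$$

Given subspaces $N_\eta\subset V_{\eta^-}\oplus V_\eta$ of codimension $m-1$, let $X(N)$ be the subset where $\ell_\eta\subset N_\eta$ for all $\eta$. By Proposition 2.4(a,c), for generic $N$ its number of points is

$$\int\ \prod_{\eta\in D_T}\sigma_n^{(\eta^-)}\prod_{\eta\in D^\circ}\Big(\sum_{i+j=n-J}\sigma_i^{(\eta^-)}\sigma_j^{(\eta)}\Big),$$

where a superscript indicates the Grassmannian carrying the class.

A monomial contributes only if it has degree $nJ$ on each Grassmannian. By backward induction and (5.2), this holds exactly when $j=\tau(\eta)$ and $i=s(\eta)$ for every $\eta\in D^\circ$. By Proposition 2.4(b), the integral is $\kappa$.

STEP 3: *Normal form.* For $g\in GL(m)^{D_-}$ and nonzero vectors $w(\eta)\in\mathbb C^m$, put

$$N_\eta(g,w)=\{(u,v):g_{\eta^-}u-g_\eta v\in\mathbb C\,w(\eta)\},$$

where the term in $v$ is absent on $D_T$. Write $X_w=X(N(\mathrm{id},w))$. The maps $g_\xi$ identify $X(N(g,w))$ with $X_w$.

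Suppose that $N_\eta=\{(u,v):B_\eta u=C_\eta v\}$, where $B_\eta$ and, for $\eta\in D^\circ$, $C_\eta$ map onto $\mathbb C^{m-1}$. This holds for generic $N$. We claim that $N=N(g,w)$ for some $(g,w)$.

Set $g_{\xi_0}=\mathrm{id}$ and move forward in time. Given $g_{\eta^-}$, let $w(\eta)$ span the kernel of $B_\eta g_{\eta^-}^{-1}$. If $\eta\in D^\circ$, choose an invertible $g_\eta$ with $B_\eta g_{\eta^-}^{-1}g_\eta=C_\eta$, which is possible because both maps are onto. Then

$$B_\eta u-C_\eta v=B_\eta g_{\eta^-}^{-1}(g_{\eta^-}u-g_\eta v),$$

which proves the claim. If $B$ and $C$ are real, $g$ and $w$ can be taken real.

Consequently, the $(g,w)$ for which $N(g,w)$ is generic in the sense of Step 2 form a nonempty Zariski open set. So $X_w$ has $\kappa$ points for generic $w$.

STEP 4: *Return to the budget equations.* Let $(u_\eta,v_\eta)$ span $\ell_\eta$. For $\Delta\subset D^\circ$, let $X^\Delta$ be the part of $X$ where $u_\eta=v_\eta$ exactly for $\eta\in\Delta$.

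Given $L_{\eta^-}$, the pairs $(L_\eta,\ell_\eta)$ form a variety of dimension $nJ+2J-1$. Those with $u_\eta=v_\eta$ form one of dimension $(J-1)+(J-1)n$, which is smaller by $m$. Hence $\dim X^\Delta\le\dim X-m|\Delta|$.

For a point of $X^\Delta$, membership in $X_w$ leaves $w(\eta)$ free if $\eta\in\Delta$, and confines it to a line otherwise. The pairs formed by $w$ and a point of $X^\Delta\cap X_w$ thus have dimension at most

$$\dim X-m|\Delta|+m|\Delta|+(|D^+|-|\Delta|)=m|D^+|-|\Delta|.$$

So $X_w\subset X^\emptyset$ for generic $w$. By the same count, a generic $X_w$ avoids the proper closed subset of $X^\emptyset$ where some $L_\xi$, $\xi\in D_-$, is not a graph over $\mathbb C^J$.

For such $w=(y,z)$, normalize $(u_\eta,v_\eta)$ by $u_\eta-v_\eta=w(\eta)$. Then (5.1) gives a bijection between $X_w$ and the solutions of $\Phi_y(a,q)=z$. For real $w$, it matches real points with real solutions.

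Two solutions cannot have the same $q$. Indeed, $\Phi_y$ is linear in $a$, so there would then be infinitely many. Finally, nonreal solutions come in conjugate pairs. This proves (a).

STEP 5: *Gluing real solutions.* At each $\xi\in D_-$, apply Proposition 2.4(d) in $V_\xi$. We obtain real subspaces $F_\eta$ of dimension $n+1-s(\eta)$, for $\eta\in\xi^+$, and, if $\xi\ne\xi_0$, a real subspace $F'_\xi$ of dimension $n+1-\tau(\xi)$. Let $X_\xi$ be the corresponding variety of planes equipped with lines. The product of these local systems has $\kappa$ solutions on $\prod_\xi X_\xi$, all real and regular.

For $\eta\in D^\circ$, choose real linear forms $f_\eta$ on $V_{\eta^-}$ and $f'_\eta$ on $V_\eta$ that vanish on none of the finitely many solution lines. Define

$$M_\eta(u,v)=\big(u \bmod F_\eta,\ \ v\bmod F'_\eta,\ \ f_\eta(u)-f'_\eta(v)\big).$$

By (5.2), the target has dimension $(J-1+s(\eta))+(J-1+\tau(\eta))+1=m-1$. For $\eta\in D_T$, the subspace $F_\eta$ is a line, and we put $M_\eta(u)=u\bmod F_\eta$.

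Consider the open subset of $X$ where $f_\eta(u_\eta)f'_\eta(v_\eta)\ne0$ for all $\eta\in D^\circ$. There, $\ell_\eta$ is determined by the lines $\mathbb Cu_\eta$ and $\mathbb Cv_\eta$ and the ratio $\gamma_\eta=f'_\eta(v_\eta)/f_\eta(u_\eta)$. This identifies the subset with an open subset of $\prod_\xi X_\xi\times(\mathbb C^*)^{D^\circ}$. The equations $M_\eta(\ell_\eta)=0$ become the local systems, together with $\gamma_\eta=1$. So they have $\kappa$ real regular solutions in this subset.

By the implicit function theorem, these solutions survive small real perturbations of the $M_\eta$. Choose a perturbation whose restrictions to $V_{\eta^-}$ and, for $\eta\in D^\circ$, to $V_\eta$ are onto. Step 3 then gives a real $w$ such that $X_w$ has $\kappa$ real regular points. The same is true for all nearby real $w$.

Among these, choose $w=(y,z)$ generic in the sense of Step 4, with $y^1(\eta)\ne0$ for all $\eta$. By Sard's theorem, we may also require $w$ to be a regular value of $(y,a,q)\mapsto(y,\Phi_y(a,q))$. Then $\Phi_y(a,q)=z$ has $\kappa$ real regular solutions.

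STEP 6: *Positivity.* Each of the following changes preserves real regular solutions.

- Changing the signs of $y(\eta)$, $z(\eta)$ and $q(\eta)$ at one node preserves (3.1). So we may assume that $y^1\gg0$.
- For $h\in GL(J)$, we may replace $(y,a,q)$ by $(hy,ah^{-1},hq)$. Taking all the rows of $h$ close to $(1,0,\dots,0)$ gives $y\gg0$.
- By (4.1), we may replace $(z,a)$ by $(\bar ay+\varepsilon z,\bar a+\varepsilon a)$. With $\bar a\in\operatorname{int}A$ and $\varepsilon>0$ small, all $\kappa$ solutions have interior shares.

By regularity, these properties hold on a neighborhood of the new $(y,z)$. Removing its nongeneric points proves (b).

STEP 7: *The case $T=2$.* For $\xi\in D_1$, we have $\tau(\xi)=n(J-b(\xi))$, while $0\le\tau(\xi)<n$ by (5.2). Hence $b(\xi)=J$, $\tau(\xi)=0$ and $s(\xi)=n-J$. The Kostka number at $\xi$ is 1, so $\kappa$ is the Kostka number at the root.

Proposition 2.4(d) gives real subspaces $F_\xi\subset\mathbb R^m$ of dimension $J+1$, for $\xi\in D_1$, and distinct real planes $L_1,\dots,L_\kappa$, with a line in each $L_l\cap F_\xi$. Choose a linear form $f$ that vanishes on none of these lines, and let $u_{l,\xi}$ be the point of the line at which $f=1$.

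In the $J$-dimensional affine space $F_\xi\cap\{f=1\}$, take a simplex containing all the $u_{l,\xi}$ in its interior. Name its $J+1$ vertices $w(\xi)$ and $w(\eta)$, $\eta\in\xi^+$. For each $l$, there are then numbers $\pi_l(\eta)>0$ with

$$w(\xi)+\sum_{\eta\in\xi^+}\pi_l(\eta)w(\eta)\in L_l. \tag{5.3}$$

Let $L(\xi)$ be the span of the $w(\eta)$, $\eta\in\xi^+$. Choose generic linear coordinates on $\mathbb R^m$, the first $J$ of which are close to $f$, and write $w=(y,z)$. Then $y\gg0$, and all the $L_l$ and $L(\xi)$ are graphs over $\mathbb R^J$. By (5.1) and (5.3), they give $\kappa$ distinct solutions, with prices

$$q_l(\xi)=\sum_{\eta\in\xi^+}\pi_l(\eta)y(\eta).$$

These prices are strictly positive and arbitrage-free.

If $w$ is slightly perturbed, the spans $F_\xi$ of $w(\xi)$ and the $w(\eta)$ remain in the open set of Proposition 2.4(d). The planes $L_l$ and their lines move continuously. So the conclusion holds on a neighborhood of $w$, with uniformly bounded portfolios. Apply the last change of Step 6 to this neighborhood, with a single $\varepsilon$. It leaves prices unchanged and makes all shares interior. Removing the nongeneric points proves (c). □
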